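\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Rl}{\mathbin{\mathsf{R}}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\lab}[1]{\mathit{#1}}

\title{Dynamic Norm Synthesis: How Many Normative States Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

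\begin{document}
\maketitle

\begin{abstract}
The synthesis of dynamic normative systems for CTL objectives is EXPTIME-complete, and known constructions use a number of normative states that is at least linear in the number $m$ of system states. We show that, for a fixed objective, $O(\log m)$ normative states suffice when every joint action has boundedly many outcomes. More generally, if an enforceable objective has $n$ temporal operators, $k\geq1$ of them existential, and every joint action has at most $d$ outcomes, then $1+2\cdot3^nR\ln(1+m/R)$ states suffice, where $R=(3kd)^k$. For $3\le k\le n-4$ and $m\ge4n^2$, this is optimal up to a factor $2^{O(n)}\ln(3d)$. With one initial state, such a normative system can be synthesised in time $2^{O(n)}$ times a polynomial in the input size.
\end{abstract}

\section{Introduction}

Social norms coordinate the agents of a multiagent system by forbidding some of their actions~\cite{ST95}. Huang, Ruan, Chen and Su~\cite{HRCS16} showed that some objectives can be met only if the prohibitions change over time. Their \emph{dynamic} normative systems therefore keep a normative state, which is updated as the system runs. Their main theorem says that norm synthesis, the problem of deciding whether some dynamic normative system enforces a given CTL objective, is EXPTIME-complete. From it they conclude that exponentially many normative states are enough.

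The number of normative states matters to a designer, because each of them is a different set of rules that the agents may be asked to follow. The bound of~\cite{HRCS16} is exponential both in the objective and in the branching degree of the system. Constructions from module checking~\cite{KV96,BM17} reduce the dependence on the number $m$ of system states to a linear one. In effect, they store a copy of the system state inside the normative state. To our knowledge, it has not been determined whether this copy is necessary.

In this paper we strengthen the synthesis theorem so that it answers this question. The deciding parameter is the largest number $d$ of outcomes of a single joint action. It does not limit the number of agents, of actions, or of successors of a state. Let the objective have $n$ temporal operators, $k\ge1$ of them existential. We show (in Section~\ref{sec:upper}) that if it can be enforced at all, then it can be enforced with
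\[
1+2\cdot 3^n\,R\ln(1+m/R),\qquad R=(3kd)^k,
\]
normative states. For a fixed objective and bounded $d$, and so for deterministic systems, this is $O(\log m)$, an exponential improvement on the linear bound. If there is one initial state, such a normative system is found in time that is exponential only in $n$. With several initial states the bound on normative states still holds, but synthesis becomes NP-complete for a fixed objective.

We then show (in Section~\ref{sec:lower}) that, for $3\le k\le n-4$ and $m\ge4n^2$, the bound is optimal up to a factor $2^{O(n)}\ln(3d)$. Thus the factors $k^k$, $d^k$ and $\log m$ all occur, and they multiply. There is a single objective whose worst case is $\Theta(\log m)$ for each fixed $d$, and $\Theta(m)$ when $d$ is unrestricted. Finally, for systems with one initial state, we extend the logarithmic bound to CTL$^*$ and the modal $\mu$-calculus (in Section~\ref{sec:mu}).

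\section{Multiagent Systems}

We use the model of~\cite{HRCS16}, and write $[j]$ for $\{1,\dots,j\}$. Given finite sets $\Agt$ of agents and $\Prop$ of propositions, a \emph{multiagent system} is a tuple
\[
M=(S,\{Act_i\}_{i\in\Agt},\{L_i\}_{i\in\Agt},\{O_i\}_{i\in\Agt},I,T,\pi).
\]
Here $S$ is a finite set of states, $I\subseteq S$ is a nonempty set of initial states, and $\pi:S\to2^{\Prop}$ is a labelling. Agent $i$ has a finite set $Act_i$ of actions, of which the nonempty subset $L_i(s)$ is available at $s$. The joint actions that can be performed at $s$ are those of $L(s)=\prod_iL_i(s)$. The transition relation $T$ gives each of them a nonempty set of \emph{outcomes} $\post(s,a)=\{t\mid(s,a,t)\in T\}$. For $B\subseteq L(s)$, let $\post(s,B)=\bigcup_{a\in B}\post(s,a)$. The observation functions $O_i$ play no part in norm synthesis. Every system that we construct has one agent, who observes the state.

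We write $m=|S|$, and $|M|$ for the length of an explicit description of $M$. The \emph{degree of nondeterminism} of $M$ is
\[
d=\max\{\,|\post(s,a)| : s\in S,\ a\in L(s)\,\},
\]
and $M$ is \emph{deterministic} if $d=1$.

\begin{example}\label{ex:model}
A firm has $r\ge2$ suppliers. From the initial state, the environment produces an order, which is a pair $\{v,v'\}$ of distinct suppliers able to fill it. At the state $\{v,v'\}$ the firm contacts one of the two, and so moves to the state $v$ or $v'$. There it chooses delivery by air or by sea. The choices lead to two sink states, of which only the first is labelled $\lab{air}$.
\end{example}

\section{Dynamic Normative Systems}

\begin{definition}[\cite{HRCS16}]
A \emph{dynamic normative system} for $M$ is a tuple $N=(Q,\delta_n,\delta_u,q_0)$. It consists of a set $Q$ of normative states, an initial normative state $q_0$, a set $\delta_n(s,q)\subsetneq L(s)$ of forbidden joint actions for each $(s,q)\in S\times Q$, and an update function $\delta_u:Q\times S\to Q$.

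The Kripke structure $K(N)$ has the \emph{configurations} $S\times Q$ as its states, and those in $I\times\{q_0\}$ are initial. A configuration $(s,q)$ has the label $\pi(s)$. Its successors are the configurations $(t,\delta_u(q,t))$ with $t\in\post(s,L(s)\setminus\delta_n(s,q))$.
\end{definition}

The actions in $L(s)\setminus\delta_n(s,q)$ are \emph{allowed} at $(s,q)$. Note that the update reads the state being entered, but not the state being left. Whatever the successors of $s$ need to know about $s$ must be carried by the normative state.

\section{Objective Language}

Objectives are CTL formulas with the usual semantics. We take them in negation normal form:
\[
\phi::=\mathit{true}\mid\mathit{false}\mid p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Qu\X\phi\mid\Qu(\phi\Un\phi)\mid\Qu(\phi\Rl\phi),
\]
where $\Qu\in\{\E,\A\}$, and release $\mathsf R$ is the dual of until $\mathsf U$. As usual, $\F\phi$ stands for $\mathit{true}\Un\phi$ and $\G\phi$ for $\mathit{false}\Rl\phi$. We write $n$ for the number of occurrences of temporal operators, which is not changed by conversion to this form, and $k$ for the number of those quantified by $\E$. We assume $k\ge1$, conjoining $\E\X\,\mathit{true}$ if necessary.

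We say that $N$ \emph{enforces} $\phi$ if $\phi$ holds at every initial configuration of $K(N)$. The \emph{norm synthesis problem} asks whether $\phi$ is \emph{enforceable} on $M$, that is, whether such an $N$ exists.

\begin{example}\label{ex:log}
In Example~\ref{ex:model}, the objective $\A\X(\E\X\A\X\,\lab{air}\wedge\E\X\A\X\,\neg\lab{air})$ requires that, for each order, one supplier is bound to air and the other to sea. Remembering the order takes $\binom r2$ normative states. It is enough, however, to remember a position at which the binary names of $v$ and $v'$ differ. The next update binds the chosen supplier according to its bit in that position. This takes $O(\log r)$ states.

Conversely, let $N$ enforce the objective. Associate with each supplier $v$ the set of those $q$ for which only air is allowed at $(v,\delta_u(q,v))$. These sets are pairwise distinct, so $|Q|\ge\log_2r$.
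\end{example}

Our bounds are stated with the function
\[
f(R,m)=R\ln(1+m/R)\qquad(R,m>0).
\]
It increases in both arguments, is at most $m$, and is $\Theta(m)$ for $m\le R$. For $c\ge1$ it satisfies $f(cR,m)\le cf(R,m)$ and $f(R,cm)\le cf(R,m)$.

\section{The Complexity of Norm Synthesis}\label{sec:upper}

The saving in Example~\ref{ex:log} is a special case of our first result.

\begin{theorem}\label{thm:upper}
Let $M$ have $m$ states and degree of nondeterminism $d$. Let $\phi$ be a CTL objective with $n$ temporal operators, $k\ge1$ of them existential.
\begin{enumerate}
\item If $\phi$ is enforceable on $M$, then it is enforced by a normative system with at most
\[
1+2\cdot3^n f\big((3kd)^k,m\big)
\]
normative states.
\item If $|I|=1$, then enforceability can be decided, and such a normative system constructed, in time $2^{O(n)}(|M|+|\phi|)^{O(1)}$.
\item For arbitrary $I$, both tasks can be done in exponential time. For each fixed $\phi$ the decision problem is in NP, and for some fixed $\phi$ it is NP-complete, even on deterministic systems.
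\end{enumerate}
\end{theorem}

The proof treats each existential operator as a \emph{role}, which a state delegates to one of its successors. We first describe the objective in these terms. We then find the delegations by solving a game, and compress them into a small family of functions that many states share.

\subsection{Monitors}

In the trees below, each node $u$ has a label $\pi(u)\subseteq\Prop$ and a finite nonempty set of children. Games are played by Eve and Adam, and Eve wins an infinite play if the largest priority seen infinitely often is even. In such a parity game, Eve has one positional strategy that wins from all her winning positions~\cite{EJ91,Zie98}. If the game is finite and has only the priorities $1$ and $2$ (a B\"uchi game), these positions and this strategy can be computed in polynomial time.

\begin{definition}
A \emph{monitor with $k$ roles} consists of finite sets $X$ of \emph{modes} and $Y$ of \emph{announcements}, a set $\ok(x,V)\subseteq Y$ for each $x\in X$ and $V\subseteq\Prop$, a function $\nxt:Y\times2^{[k]}\to X$, and a positive integer priority for each mode.

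A \emph{delegation} on a tree gives each node $u$ a map $w_u$ from $[k]$ to the children of $u$. It defines two games. In the \emph{exact game}, at a position $(u,x)$, Eve chooses $y\in\ok(x,\pi(u))$, and loses if she cannot. Adam then chooses a child $u'$, and play continues at $(u',\nxt(y,w_u^{-1}(u')))$. In the \emph{lossy game}, Adam may also choose to continue at $(u',\nxt(y,\emptyset))$.

A mode $x$ \emph{fits} a formula $\psi$ if the following hold for every tree, with root $u_0$.
\begin{itemize}
\item[(F1)] If $u_0\models\psi$, then for some delegation Eve wins the lossy game from $(u_0,x)$.
\item[(F2)] If for some delegation Eve wins the exact game from $(u_0,x)$, then $u_0\models\psi$.
\end{itemize}
\end{definition}

Our monitor for $\phi$ uses the breakpoint construction of Miyano and Hayashi~\cite{MH84}. Number the temporal operators $1,\dots,n$, with the existential ones first, and let $\Qu_i$ be the quantifier of operator $i$. If operator $i$ heads the subformula $\Qu_i\X\psi$, put $\theta_i=\psi$. Otherwise let $\theta_i$ be the until or release subformula that it heads. Put $\theta_0=\phi$. Let $\Ev\subseteq[n]$ be the set of until operators, and let $\chi_i$ be the right argument of $i\in\Ev$.

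For $V\subseteq\Prop$ and $\Lambda\subseteq[n]$, we define $V,\Lambda\vdash\psi$ for the subformula occurrences $\psi$ of $\phi$. Literals are evaluated in $V$, and constants and Boolean connectives as usual. For a subformula headed by operator $i$, omitting $V,\Lambda$,
\begin{align*}
\vdash\Qu_i\X\psi&\quad\text{iff}\quad i\in\Lambda,\\
\vdash\Qu_i(\psi\Un\chi)&\quad\text{iff}\quad {\vdash\chi}\text{ or }({\vdash\psi}\text{ and }i\in\Lambda),\\
\vdash\Qu_i(\psi\Rl\chi)&\quad\text{iff}\quad {\vdash\chi}\text{ and }({\vdash\psi}\text{ or }i\in\Lambda).
\end{align*}
This relation is monotone in $\Lambda$. Let $\Lambda(u)=\{i\in[n]\mid u\models\Qu_i\X\theta_i\}$. The expansion laws of CTL give
\begin{equation}\label{eq:expand}
u\models\psi\quad\text{iff}\quad\pi(u),\Lambda(u)\vdash\psi.
\end{equation}

A mode is a pair $(\Gamma,\Theta)$ with $\Gamma\subseteq\{0,\dots,n\}$ and $\Theta\subseteq\Gamma\cap\Ev$. Intuitively, $\Gamma$ lists the current obligations and $\Theta$ the eventualities being waited for. The priority is $2$ if $\Theta=\emptyset$, and $1$ otherwise. An announcement is a pair $(\Lambda,\Theta')$ with $\Lambda\subseteq[n]$ and $\Theta'\subseteq\Lambda\cap\Ev$, so $|Y|\le3^n$. Let $\Theta^*=\Theta$ if $\Theta\neq\emptyset$, and $\Theta^*=\Gamma\cap\Ev$ otherwise. We put $(\Lambda,\Theta')$ in $\ok((\Gamma,\Theta),V)$ if
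\[
V,\Lambda\vdash\theta_i\text{ for all }i\in\Gamma,\qquad\text{and}\qquad\Theta'=\{i\in\Theta^*\mid V,\Lambda\nvdash\chi_i\}.
\]
The first condition guarantees that this set $\Theta'$ is contained in $\Lambda$. Finally,
\[
\nxt((\Lambda,\Theta'),C)=(\Gamma',\Theta'\cap\Gamma'),\quad\text{where }\Gamma'=\Lambda\cap(C\cup\{k+1,\dots,n\}).
\]

\begin{lemma}\label{lem:ctl}
Every mode $(\Gamma,\emptyset)$ fits $\bigwedge_{i\in\Gamma}\theta_i$.
\end{lemma}

\begin{proof}
(F1). At a node $u$, delegate each role $i\in\Lambda(u)\cap[k]$ to a child satisfying $\theta_i$. If $i\in\Ev$, choose a child at which $\theta_i$ has a shortest witnessing path. Delegate the other roles arbitrarily. Eve announces $\Lambda(u)$ and the resulting $\Theta'$. Every move of Adam preserves the invariant that the current node satisfies $\theta_i$ for all $i$ in the current $\Gamma$. So her announcements are legal by~\eqref{eq:expand}.

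Suppose that in some play $\Theta$ is nonempty from some point on. From then on it can only shrink, so some $i$ stays in it forever. Along the rest of the play $\theta_i$ always holds and $\chi_i$ never does. This is impossible if $\Qu_i=\A$. If $\Qu_i=\E$, then $i$ stays in $\Gamma$ only if the play always follows role $i$. The length of a shortest witnessing path then decreases at every step, which is also impossible.

(F2). A winning strategy in the exact game determines a mode and an announcement $(\Lambda_u,\Theta'_u)$ at each node $u$. Write $u\vdash\psi$ for $\pi(u),\Lambda_u\vdash\psi$. It suffices to show, by induction on $\psi$, that $u\vdash\psi$ implies $u\models\psi$. The Boolean cases are immediate.

Let $\psi$ be headed by operator $i$, and let $u\vdash\psi$. Consider any path from $u$ if $\Qu_i=\A$, and the path following role $i$ if $\Qu_i=\E$. Whenever $i\in\Lambda_v$ at a node $v$ of this path, the next node $v'$ has $i$ in its $\Gamma$, and so $v'\vdash\theta_i$. With the induction hypothesis, this settles the cases of next and release. It also settles until, unless $v\nvdash\chi_i$ for every $v$ on the path. In that case $i\in\Gamma$ at every node after $u$. As Eve wins, one of these nodes has $\Theta=\emptyset$. At the following node $i$ enters $\Theta$, and it never leaves. This contradicts the winning condition.
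\end{proof}

\subsection{From monitors to small normative systems}

Fix $M$, with $S=\{t_1,\dots,t_m\}$, and any monitor with $k\ge1$ roles. We define a parity game $\mathcal G$ in which Eve hands out the roles to one successor at a time.
\begin{itemize}
\item At $(s,x)\in S\times X$, Eve chooses $y\in\ok(x,\pi(s))$ and moves to $(s,y,1,[k])$. She loses if there is no such $y$.
\item At $(s,y,j,U)$ with $j\le m$, she either moves to $(s,y,j+1,U)$ or \emph{proposes} a nonempty set $C\subseteq U$ and an action $a\in L(s)$ with $t_j\in\post(s,a)$.
\item After a proposal, Adam may move to $(t_j,\nxt(y,C))$, or to $(t,\nxt(y,\emptyset))$ for any $t\in\post(s,a)$. He may also \emph{accept}, by moving to $(s,y,j+1,U\setminus C)$.
\item At $(s,y,m+1,U)$, Eve wins if $U=\emptyset$ and loses otherwise.
\end{itemize}
A position $(s,x)$ has the priority of $x$. Immediate wins and losses are sinks of priority $2$ and $1$, and all other positions have priority $1$. The size of $\mathcal G$ is polynomial in $|M|$, $|X|$, $|Y|$ and $2^k$. Let $W\subseteq S\times X$ be the set of pairs from which Eve wins.

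\begin{lemma}\label{lem:game}
Let $R=(3kd)^k$.
\begin{itemize}
\item[(a)] If $x$ fits $\psi$, and $K(N),(s,q)\models\psi$ for some $N$ and $q$, then $(s,x)\in W$.
\item[(b)] There are a normative system $N^*=(Q,\delta_n,\delta_u,q_0)$ with $|Q|\le1+2|Y|f(R,m)$ and a map $\kappa:W\to Q$ such that $K(N^*),(s,\kappa(s,x))\models\psi$ whenever $(s,x)\in W$ and $x$ fits $\psi$. The state $q_0$ is never visited from these configurations. Both $N^*$ and $\kappa$ can be computed in polynomial time from $M$, $\mathcal G$, Eve's winning positions and her positional winning strategy.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Unwind $K(N)$ from $(s,q)$ into a tree. Distinct children of a node lie over distinct states of $M$. Take a delegation and a winning strategy for the lossy game, as given by (F1). In $\mathcal G$, Eve keeps track of a node $u$ and copies the announcements of this strategy. When $t_j$ is the state of a child that receives roles, she proposes exactly these roles, together with an allowed action leading to $t_j$. She skips every other $t_j$.

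If Adam accepts all the proposals, she wins. Otherwise his move corresponds to a move of the lossy game, since every outcome of an allowed action gives a child of $u$. Hence she wins every play.

(b) \textbf{Extracting delegations.} Fix the positional strategy. Call $(s,y)$ \emph{live} if Eve wins from $(s,y,1,[k])$. For a live pair, follow the strategy from this position while Adam accepts every proposal. The proposed sets then partition $[k]$, and so define a map $w_{s,y}:[k]\to S$. Let $B(s,y)$ be the set of proposed actions and $D(s,y)=\post(s,B(s,y))$. Then $1\le|B(s,y)|\le k$ and $|D(s,y)|\le kd$, and $D(s,y)$ contains the image of $w_{s,y}$. Adam can stop at a suitable proposal, so we have:
\begin{itemize}
\item[$(*)$] For each $t\in D(s,y)$, some play from $(s,y,1,[k])$ that follows the strategy has $(t,\nxt(y,w_{s,y}^{-1}(t)))$ as its first position in $S\times X$.
\end{itemize}

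\textbf{Compressing delegations.} Fix $y$. Say that $h:S\to2^{[k]}$ \emph{serves} a live pair $(s,y)$ if $h(t)=w_{s,y}^{-1}(t)$ for all $t\in D(s,y)$. Choose $h$ at random, putting each $i$ into each $h(t)$ independently with probability $p=1/(kd)$. A given live pair is served with probability
\[
p^k(1-p)^{k(|D(s,y)|-1)}\ \ge\ \big(p(1-p)^{kd-1}\big)^k\ \ge\ (p/e)^k\ \ge\ 1/R,
\]
where $0^0=1$. So among any $z\ge1$ live pairs, some $h$ serves at least $\lceil z/R\rceil$. We can find it in polynomial time by fixing the $mk$ random bits one after another, never decreasing the conditional expectation of the number of pairs served.

Build a family $H_y$ by repeatedly adding such an $h$ for the pairs $(s,y)$ that are not yet served. Their number $z$ is at most $m$ at the start. Each round reduces it by at least $\max\{1,z/R\}\ge(R+z)/(2R)$, and so multiplies $R+z$ by at most $e^{-1/(2R)}$. Since $R+z$ never falls below $R$, we obtain $|H_y|\le2R\ln(1+m/R)$.

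\textbf{The normative system.} Let $Q=\{q_0\}\cup\{(y,h)\mid y\in Y,\ h\in H_y\}$. For $(s,x)\in W$ put $\kappa(s,x)=(y,h)$, where $y$ is Eve's choice at $(s,x)$ and $h\in H_y$ serves $(s,y)$. At $(s,(y,h))$ with $(s,y)$ live, allow exactly $B(s,y)$. Elsewhere allow all available actions. Put
\[
\delta_u((y,h),t)=\kappa\big(t,\nxt(y,h(t))\big)
\]
whenever the right side is defined, and let all other updates lead to $q_0$.

Let $(s,x)\in W$ and $\kappa(s,x)=(y,h)$. For $t\in D(s,y)$, put $x_t=\nxt(y,w_{s,y}^{-1}(t))$. By $(*)$ we have $(t,x_t)\in W$. As $h$ serves $(s,y)$, the successors of $(s,\kappa(s,x))$ are exactly the configurations $(t,\kappa(t,x_t))$ with $t\in D(s,y)$. By induction, $q_0$ is never visited, and the unwinding from $(s,\kappa(s,x))$ inherits a delegation and a strategy for the exact game. By $(*)$ again, the modes along each branch are those of a play of $\mathcal G$ that follows the winning strategy. The intermediate positions have the lowest priority, so Eve wins the exact game. Now (F2) applies.
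\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:game} to the monitor of Lemma~\ref{lem:ctl}. Then $\mathcal G$ is a B\"uchi game, so $W$, $N^*$ and $\kappa$ are computable in time $2^{O(n)}(|M|+|\phi|)^{O(1)}$. As $|Y|\le3^n$, the size of $N^*$ is within the stated bound.

\textbf{One initial state.} Let $I=\{s_0\}$ and $x_0=(\{0\},\emptyset)$. If $\phi$ is enforceable, then $(s_0,x_0)\in W$. If $(s_0,x_0)\in W$, then $N^*$ enforces $\phi$ once we make $\kappa(s_0,x_0)$ its initial state. This proves item~2.

\textbf{Several initial states.} Initial states share their normative state, so a common successor cannot tell them apart. We therefore treat the first step separately. An \emph{opening} chooses a nonempty $B_s\subseteq L(s)$ for each $s\in I$, and a set $\Gamma_t\subseteq[n]$ for each $t\in\bigcup_{s\in I}\post(s,B_s)$. It must satisfy $(t,(\Gamma_t,\emptyset))\in W$ for all these $t$, and $\pi(s),\Lambda_s\vdash\phi$ for all $s\in I$, where
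\[
\Lambda_s=\{i\le k\mid\exists t\in\post(s,B_s):i\in\Gamma_t\}\cup\{i>k\mid\forall t\in\post(s,B_s):i\in\Gamma_t\}.
\]

Suppose that $N$ enforces $\phi$. Let $B_s$ be the set of actions it allows at $(s,q_0)$, and let $\Gamma_t=\{i\in[n]\mid K(N),(t,\delta_u(q_0,t))\models\theta_i\}$. This is an opening, by Lemma~\ref{lem:game}(a) and~\eqref{eq:expand}.

Conversely, take an opening. Change $N^*$ so that it allows exactly $B_s$ at $(s,q_0)$ and has $\delta_u(q_0,t)=\kappa(t,(\Gamma_t,\emptyset))$. By Lemma~\ref{lem:game}(b), the configuration $(s,q_0)$ satisfies $\Qu_i\X\theta_i$ for all $i\in\Lambda_s$. By~\eqref{eq:expand} and monotonicity, it satisfies $\phi$. This proves item~1. An opening has polynomial size and can be checked in polynomial time given $W$. Enumerating or guessing openings gives the upper bounds of item~3.

\textbf{NP hardness.} Set splitting asks whether a finite set can be $2$-coloured so that each member of a given family of nonempty subsets contains both colours. It is NP-complete~\cite{GJ79}. Modify Example~\ref{ex:model} by taking the elements as suppliers and the given subsets as orders. Delete the old initial state and make all orders initial. The result is deterministic. A supplier $v$ is always entered with the same normative state $\delta_u(q_0,v)$. Hence $\E\X\A\X\,\lab{air}\wedge\E\X\A\X\,\neg\lab{air}$ is enforceable exactly when the family can be split.
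\end{proof}

\section{The Number of Normative States}\label{sec:lower}

The family $H_y$ came from a simple random choice, so one may hope that a more careful construction would be much smaller. The next result rules this out.

\begin{theorem}\label{thm:lower}
Let $3\le k\le n-4$. There is a CTL objective $\phi$ of size $O(n)$, with at most $n$ temporal operators and $k$ existential ones, with the following property. For all $d\ge1$ and $m\ge4n^2$, there is a system with one initial state, at most $m$ states and degree of nondeterminism at most $d$, on which $\phi$ is enforceable, but only with at least
\[
\frac{2^{\lfloor(n-k)/2\rfloor}}{192\,n^2\ln(3d)}\;f\big((kd/6)^k,m\big)
\]
normative states.
\end{theorem}

Since $f((3kd)^k,m)\le18^kf((kd/6)^k,m)$, this differs from the bound of Theorem~\ref{thm:upper} by a factor of at most $2^{O(n)}\ln(3d)$. The objectives that we use are
\begin{align*}
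\phi_{k,\ell}\ =\ \A\F\,\lab{end}\ \wedge\ \A\G\Big[\ &\big(\lab{req}\Rightarrow\textstyle\bigwedge_{i\in[k]}\E(\neg\lab{stop}\Un p_i)\big)\\
{}\wedge{}&\big(\lab{ch}\Rightarrow(\A\X\,\lab{stop}\vee\A\X\,\neg\lab{stop})\big)\\
{}\wedge{}&\textstyle\bigwedge_{i\in[\ell],\,b\in\{0,1\}}\big(\lab{in}_{i,b}\Rightarrow\A\G\,\neg\lab{out}_{i,1-b}\big)\Big].
\end{align*}
The formula $\phi_{k,\ell}$ has $k+2\ell+4$ temporal operators, of which $k$ are existential.

\begin{lemma}\label{lem:lower}
Let $k\ge2$, $\ell\ge0$, $g\ge1$, $r\ge2$ and $1\le P\le k!\,g^{k-1}$ be integers. There is a system with one initial state, at most $(k+2\ell+4)^2Pgr^2$ states and degree of nondeterminism at most $g+1$, on which $\phi_{k,\ell}$ is enforceable, but only with at least
\[
2^\ell Pg\cdot\max\Big\{1,\frac{\ln r}{2\ln(3g)}\Big\}
\]
normative states. If $g=1$, the same two bounds on states hold for a deterministic system and the objective $\phi_{k+1,\ell}$.
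\end{lemma}

\begin{proof}
The system contains a list of tests. At each test, $k$ roles must be distributed among successor states, called workers, which are shared between tests. Giving a role to a wrong worker causes the test to be repeated. Hence every test must at some point be answered correctly, and we show that few tests can be answered correctly by the same normative state.

\textbf{Tests and workers.} A \emph{stem} is a word $\gamma=b_1\sigma_1\cdots b_{k-1}\sigma_{k-1}$ with $b_j\in[g]$ and pairwise distinct $\sigma_j\in[k]$. We write $\sigma_k$ for the remaining element of $[k]$. There are $k!\,g^{k-1}$ stems. Fix $P$ of them, and let $\gamma$ range over these.

For $j<k$, the \emph{workers of level $j$} are the prefixes $b_1\sigma_1\cdots\sigma_{j-1}b_j$ of the fixed stems. The workers of level $k$ are the words $\gamma bv$ with $b\in[g]$ and $v\in[r]$. The \emph{menu} of a worker of level $j$ is $[k]\setminus\{\sigma_1,\dots,\sigma_{j-1}\}$.

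A \emph{test} is a word $\tau=\gamma bvv'$ with $b\in[g]$ and $1\le v<v'\le r$. Its \emph{team} consists of the $k$ workers that are prefixes of $\tau$, one of each level. Its \emph{rivals} of level $j<k$ are the workers obtained from the team member of level $j$ by increasing the last letter. Its rivals of level $k$ are the workers $\gamma b'v$ with $b'>b$, and the worker $\gamma bv'$.

List the tests lexicographically as $\tau_1,\dots,\tau_J$. For a worker $c$, let $\rank(c)$ be the number of tests whose prefix of length $|c|$ is lexicographically smaller than $c$. Then
\begin{equation}\label{eq:rank}
\rank(c)<i\ \text{ if $c$ is in the team of $\tau_i$},\qquad\rank(c)\ge i\ \text{ if $c$ is a rival of $\tau_i$}.
\end{equation}

\textbf{The system.} States have only the labels listed below, and all actions except those at tests are deterministic. A \emph{fork to $s'$ and $s''$} is a state labelled $\lab{req}$ with two actions. They lead to two fresh states, labelled $\{\lab{stop},p_1\}$ and $\{\lab{stop},p_2,\dots,p_k\}$, whose only successors are $s'$ and $s''$ respectively.
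\begin{itemize}
\item For $i\in[\ell]$, the state $e_i$ is a fork to two states labelled $\lab{in}_{i,0}$ and $\lab{in}_{i,1}$, which both lead to $e_{i+1}$. The initial state is $e_1$, and $e_{\ell+1}=u_J$.
\item For $i\in[J]$, the state $u_i$ is a fork to $\tau_i$ and $u_{i-1}$.
\item Each test is a state labelled $\lab{req}$ with $k$ actions. The outcomes of its $j$th action are its team member and its rivals of level $j$.
\item A worker $c$ with menu $\{i_1,\dots,i_a\}$ starts a chain $c=c^1,\dots,c^{a+1}$ of states labelled $\lab{ch}$. For $j\le a$, the state $c^j$ has two actions. One leads to $c^{j+1}$. The other leads to a fresh state labelled $\{\lab{stop},p_{i_j}\}$, whose only successor is $u_{\rank(c)}$. The state $c^{a+1}$ leads to a common state $\bot$ labelled $\lab{stop}$, which leads to $u_0$.
\item Put $o_1=u_0$. For $i\in[\ell]$, the state $o_i$ has two actions, leading to states labelled $\lab{out}_{i,0}$ and $\lab{out}_{i,1}$, which both lead to $o_{i+1}$. The state $o_{\ell+1}$ is a sink labelled $\lab{end}$.
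\end{itemize}
Each action has at most $g+1$ outcomes. The tests and the forks $u_i$ account for $4J\le2Pgr^2$ states. There are at most $kPgr$ workers, with at most $2k+1$ states each, and $8\ell+2$ further states. As $r\ge2$, the total is at most $(k+2\ell+4)^2Pgr^2$.

\textbf{Enforceability.} Let the normative state record the $\lab{in}$ labels seen and the last test visited. Allow all actions at forks and tests. In a chain, allow one action at each state, so as to lead the team member of level $j$ to $p_{\sigma_j}$ and every rival to $\bot$. At $o_i$, allow only the action that repeats the $i$th recorded bit. The three clauses under $\A\G$ then hold. By~\eqref{eq:rank}, the indices of the states $u_i$ decrease strictly along every path, so $\A\F\,\lab{end}$ holds too.

\textbf{Every test is answered correctly.} Let $N$ be any normative system enforcing $\phi_{k,\ell}$. By the $\lab{req}$ clause, both actions are allowed at every reachable configuration of a fork. Say that a worker $c$ \emph{takes role $i$ under $q$} if $K(N)$ has a path from $(c,\delta_u(q,c))$ whose first $\lab{stop}$ state is labelled $p_i$. This depends only on $c$, $i$ and $q$, and not on the test from which $c$ is entered. If this configuration is reachable, the $\lab{ch}$ clause leaves only one path through the chain, so $c$ takes at most one role under $q$.

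For $\beta\in\{0,1\}^\ell$, call a configuration \emph{$\beta$-reachable} if it is reached from the initial one by a path through all the labels $\lab{in}_{i,\beta_i}$. Every test has a $\beta$-reachable configuration. Call a configuration $(\tau,q)$ \emph{clean} if no rival of $\tau$ among its successors takes a role under $q$. If a $\beta$-reachable $(\tau_i,q)$ is not clean, then by~\eqref{eq:rank} it has a path to some $u_j$ with $j\ge i$, and from there to $\tau_i$ again. If no $\beta$-reachable configuration of $\tau_i$ were clean, we would obtain an infinite path that avoids $\lab{end}$. So for all $\beta$ and $\tau$ we can choose a normative state $q(\beta,\tau)$ such that $(\tau,q(\beta,\tau))$ is $\beta$-reachable and clean.

At this configuration the $\lab{req}$ clause forces the $k$ team members to take all $k$ roles. So all of them are successors, and each takes exactly one role. It follows that all $k$ actions are allowed, and that all rivals are successors too. The menu at level $j$ is $\{\sigma_j,\dots,\sigma_k\}$. Downward induction on $j$ now gives:
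\begin{itemize}
\item[$(**)$] Under $q(\beta,\tau)$, the team member of $\tau$ of level $j$ takes role $\sigma_j$ and no other, and no rival of $\tau$ takes a role.
\end{itemize}

\textbf{The state $q(\beta,\tau)$ determines $\beta$ and the stem of $\tau$.} Suppose that $q=q(\beta,\tau)=q(\beta',\tau')$. If the stems first differ at a letter $b_j$, say with $b_j<b_j'$, then the team member of $\tau'$ of level $j$ is a rival of $\tau$. If they first differ at a letter $\sigma_j$, then the two teams share their member of level $j$, which takes two different roles under $q$. Both cases contradict $(**)$, so the stems are equal.

As $k\ge2$, the teams therefore share their member $c$ of level $1$. The configuration $(c,\delta_u(q,c))$ is both $\beta$-reachable and $\beta'$-reachable. Any path from it reaches $\lab{end}$, and so passes one label $\lab{out}_{i,b}$ for each $i$. The last clause of the objective gives $\beta_i=b=\beta_i'$.

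\textbf{Counting.} Fix $\beta$ and $\gamma$, and let $Q'$ be the set of all $q(\beta,\tau)$ such that $\tau$ has stem $\gamma$. We have just shown that these $2^\ell P$ sets are disjoint. For $b\in[g]$ and $v\in[r]$, let $Q_{b,v}$ consist of those $q\in Q'$ for which $b$ is the largest $b'$ such that $\gamma b'v$ takes a role under $q$. For fixed $v$ these sets are disjoint, and $(**)$ gives
\[
q(\beta,\gamma bvv')\in Q_{b,v}\setminus Q_{b,v'}\qquad\text{for all $b$ and all }v<v'.
\]
Taking $v=1$ shows that $|Q'|\ge g$. Put $z=|Q'|/g\ge1$. For each $v$ choose $b$ with $|Q_{b,v}|\le z$. By the last display, the map $v\mapsto(b,Q_{b,v})$ is injective. Hence
\[
r\ \le\ g\sum_{i\le z}\binom{|Q'|}{i}\ \le\ g\cdot g^z(1+1/g)^{|Q'|}\ \le\ g(3g)^z\ \le\ (3g)^{2z}.
\]
So $z\ge\ln r/(2\ln(3g))$, which proves the lower bound.

\textbf{The deterministic case.} Let $g=1$. The only nondeterministic action at a test is the $k$th, which has two outcomes. Split it into two deterministic actions. Add the label $p_{k+1}$ to $\bot$ and to the second $\lab{stop}$ state of every fork. The normative system described above now enforces $\phi_{k+1,\ell}$, since the one rival of each test supplies $p_{k+1}$.

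Conversely, take any normative system enforcing $\phi_{k+1,\ell}$. At a reachable test, each of the $k+1$ workers supplies at most one of $p_1,\dots,p_{k+1}$. So all $k+1$ actions are allowed there. Merging the split actions again gives a normative system with the same states that enforces $\phi_{k,\ell}$ on the original system. The lower bound therefore carries over.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor(n-k)/2\rfloor-2$ and $\phi=\phi_{k,\ell}$. Put $(k',g_0)=(k,d-1)$ if $d\ge2$, and $(k',g_0)=(k-1,1)$ if $d=1$. In both cases
\[
R:=k'!\,g_0^{k'}\ \ge\ k!\,(d/2)^k\ \ge\ (kd/6)^k.
\]
Let $m'=m/n^2\ge4$, and define
\[
Z=\min\{R,\lfloor m'/4\rfloor\},\qquad g=\min\{g_0,Z\},\qquad P=\lfloor Z/g\rfloor,\qquad r=\big\lfloor\sqrt{m'/Z}\big\rfloor.
\]
Then $r\ge2$ and $Z/2\le Pg\le Z$. Also $1\le P\le k'!\,g^{k'-1}$, because either $g=g_0$ or $P=1$. Apply Lemma~\ref{lem:lower} with $k'$ in place of $k$, using its last sentence when $d=1$. We obtain a system with at most $n^2Zr^2\le m$ states that needs at least $2^\ell Z\ln r/(4\ln(3d))$ normative states.

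If $Z=R$, then $1+m'/R\le1+(r+1)^2\le r^4$, so $f(R,m')\le4Z\ln r$. Otherwise $f(R,m')\le m'\le8Z\le12Z\ln r$. In both cases
\[
Z\ln r\ \ge\ \frac{f(R,m')}{12}\ \ge\ \frac{f((kd/6)^k,m)}{12n^2},
\]
and the bound follows.
\end{proof}

\begin{corollary}
Consider the systems with at most $m$ states on which the fixed objective $\phi_{3,0}$ is enforceable. The number of normative states needed in the worst case is $\Theta(\log m)$ under each fixed bound $d\ge1$ on the degree of nondeterminism, and $\Theta(m)$ without such a bound.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. The logarithmic lower bound is Theorem~\ref{thm:lower} with $k=3$ and $n=7$. For the linear one, take $k=3$, $\ell=0$, $P=1$ and $r=2$ in Lemma~\ref{lem:lower}. This gives systems with at most $196g$ states that need at least $g$ normative states.
\end{proof}

\section{More Expressive Objectives}\label{sec:mu}

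Lemma~\ref{lem:game} holds for every monitor, so the logarithmic bound is not particular to CTL.

\begin{theorem}\label{thm:mu}
For every CTL$^*$ state formula or closed modal $\mu$-calculus formula $\phi$, there are constants $c$ and $k$ with the following property. If $\phi$ is enforceable on a system with one initial state, $m$ states and degree of nondeterminism $d$, then it is enforceable with at most $1+c\,f(d^k,m)$ normative states.
\end{theorem}

\begin{proof}
CTL$^*$ translates into the $\mu$-calculus~\cite{Dam94}, and every closed $\mu$-calculus formula is equivalent to an alternating parity automaton of the following kind~\cite{EJ91,KVW00}. It has states $[k]$, each with a priority, and an initial state $a_0$. For each state $a$ and label $V$ it has a positive Boolean formula $\Delta(a,V)$ over the atoms $\Box b$ and $\Diamond b$, with $b\in[k]$. A tree is accepted if Eve wins the following parity game from its root and $a_0$. At $(u,a)$ she chooses a set of atoms satisfying $\Delta(a,\pi(u))$, and Adam chooses one of them. A child $u'$ is then chosen, by Eve at $(u,\Diamond b)$ and by Adam at $(u,\Box b)$, and play continues at $(u',b)$. A player who cannot move loses.

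A \emph{trace} of a sequence $\rho_0\rho_1\cdots$ of binary relations on $[k]$ is an infinite sequence $a_0a_1\cdots$, starting at the initial state, with $(a_j,a_{j+1})\in\rho_j$ for all $j$. The sequences all of whose traces satisfy the parity condition form an $\omega$-regular language. Let $\mathcal D$ be a deterministic parity automaton for it, with positive priorities and initial state $z_0$.

We define a monitor with $k$ roles. A mode is a pair $(\Gamma,z)$, where $\Gamma\subseteq[k]$ and $z$ is a state of $\mathcal D$, and it has the priority of $z$. An announcement is a triple $(\Gamma,z,\lambda)$, where $\lambda$ gives each $a\in\Gamma$ a set of atoms. The set $\ok((\Gamma,z),V)$ consists of the triples $(\Gamma,z,\lambda)$ in which each $\lambda(a)$ satisfies $\Delta(a,V)$. For $C\subseteq[k]$, let
\[
\rho=\{(a,b)\in\Gamma\times[k]\mid\Box b\in\lambda(a),\text{ or }\Diamond b\in\lambda(a)\text{ and }b\in C\}.
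\]
Then $\nxt((\Gamma,z,\lambda),C)$ consists of the range of $\rho$ and the $\rho$-successor of $z$ in $\mathcal D$.

The mode $(\{a_0\},z_0)$ fits $\phi$. For (F1), take a positional winning strategy in the acceptance game. Delegate role $b$ at $u$ to the child chosen at $(u,\Diamond b)$, arbitrarily if that position is losing. Let $\lambda(a)$ be the choice at $(u,a)$. In the lossy game, $(u,a)$ remains winning for all $a\in\Gamma$, and every trace is a play that follows the strategy. So $\mathcal D$ accepts. For (F2), let Eve play the announced set $\lambda(a)$ at $(u,a)$, and the child $w_u(b)$ at $(u,\Diamond b)$. The automaton state then always lies in the current $\Gamma$. Every infinite play is a trace along a branch, and so is winning.

By Lemma~\ref{lem:game}, an enforceable $\phi$ needs at most $1+2|Y|f((3kd)^k,m)$ normative states. We can take $c=2|Y|(3k)^k$.
\end{proof}

\section{Related Work}

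\noindent\textbf{Synthesis of dynamic norms.} Static social laws go back to Shoham and Tennenholtz~\cite{ST95}. The dynamic model and the EXPTIME-completeness of its synthesis problem are due to Huang et al.~\cite{HRCS16}. Theorem~\ref{thm:upper} implies their upper bound. Alechina et al.~\cite{ADLP22} synthesise norms given as Mealy machines for ATL$^*$ objectives, and later work adds costs~\cite{A25}. Those papers enlarge the objective language in a strategic direction, which our bounds do not cover.

\smallskip\noindent\textbf{Module checking and control.} Pruning a computation tree to satisfy a branching-time formula underlies both module checking~\cite{KV96} and controller synthesis~\cite{KMTV00}. Module checking is known to take polynomial time for a fixed formula, even in ATL$^*$, by means of automata whose number of states is linear in the system~\cite{BM17}. The time bound for the decision in Theorem~\ref{thm:upper}(2) is the counterpart of those results for joint actions with overlapping outcomes. Our contribution is the size of the normative system built within that time, and the nearly matching lower bound. The dependence on $m$ comes from the form of $\delta_u$. If the update could also read the state being left, the construction of Lemma~\ref{lem:game} would not need the functions $h$.

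\smallskip\noindent\textbf{Coordination by short messages.} The families $H_y$ are obtained by the classical greedy covering argument~\cite{Lov75}, and are relatives of perfect hash families and universal sets~\cite{NSS95}. Example~\ref{ex:log} is the familiar bound for separating systems. Cummings et al.~\cite{CLRRW16} study how many bits a coordinator must broadcast so that agents with local information jointly solve a one-shot problem, such as matching. A normative state acts as such a broadcast to the successors of a system state. In our setting the broadcast is repeated, and Lemma~\ref{lem:lower} relies on this repetition to penalise a worker that takes a role unnecessarily.

\section{Conclusions}

We have strengthened the synthesis theorem for dynamic normative systems with a bound on the number of normative states. For a fixed objective and bounded nondeterminism this number is logarithmic in the system. Without a bound on nondeterminism it can be linear. In the range of Theorem~\ref{thm:lower}, our upper and lower bounds for CTL differ by a factor of at most $2^{O(n)}\ln(3d)$. We leave open the exact base of the exponential factor, whether the factor $\ln(3d)$ can be removed, and the corresponding bounds for strategic objectives.

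\begin{thebibliography}{99}
\bibitem{ADLP22} N. Alechina, G. De Giacomo, B. Logan and G. Perelli. Automatic synthesis of dynamic norms for multi-agent systems. In \emph{KR}, pages 12--21, 2022.
\bibitem{A25} N. Alechina et al. Synthesising minimum cost dynamic norms. In \emph{IJCAI}, pages 3--11, 2025.
\bibitem{BM17} L. Bozzelli and A. Murano. On the complexity of ATL and ATL$^*$ module checking. arXiv:1709.02107, 2017.
\bibitem{CLRRW16} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth and Z. S. Wu. Coordination complexity: small information coordinating large populations. In \emph{ITCS}, 2016. arXiv:1508.03735.
\bibitem{Dam94} M. Dam. CTL$^*$ and ECTL$^*$ as fragments of the modal $\mu$-calculus. \emph{Theoretical Computer Science}, 126:77--96, 1994.
\bibitem{EJ91} E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.
\bibitem{GJ79} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
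\bibitem{HRCS16} X. Huang, J. Ruan, Q. Chen and K. Su. Normative multiagent systems: a dynamic generalization. In \emph{IJCAI}, 2016. arXiv:1604.05086.
\bibitem{KMTV00} O. Kupferman, P. Madhusudan, P. S. Thiagarajan and M. Y. Vardi. Open systems in reactive environments: control and synthesis. In \emph{CONCUR}, pages 92--107, 2000.
\bibitem{KV96} O. Kupferman and M. Y. Vardi. Module checking. In \emph{CAV}, 1996.
\bibitem{KVW00} O. Kupferman, M. Y. Vardi and P. Wolper. An automata-theoretic approach to branching-time model checking. \emph{Journal of the ACM}, 47:312--360, 2000.
\bibitem{Lov75} L. Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13:383--390, 1975.
\bibitem{MH84} S. Miyano and T. Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science}, 32:321--330, 1984.
\bibitem{NSS95} M. Naor, L. J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.
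\bibitem{ST95} Y. Shoham and M. Tennenholtz. On social laws for artificial agent societies: off-line design. \emph{Artificial Intelligence}, 73:231--252, 1995.
\bibitem{Zie98} W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science}, 200:135--183, 1998.
\end{thebibliography}

\end{document}
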